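# Morozov's discrepancy principle for nonlinear operators: a counterexample and a short proof of the corrected existence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Ramlau's 2001 report asserts that, for a strongly continuous operator and an initial guess with residual above $c_1\delta$, some Tikhonov minimizer has its residual in $[\delta,c_1\delta]$. As stated, this is false for every $c_1>1$. It is known to hold if no Tikhonov functional has minimizers with residuals on both sides of the interval. We give a short proof of this corrected theorem for weakly sequentially closed operators, by applying the intermediate value theorem to two concave functions. Suppose in addition that the domain is convex, the derivative has Lipschitz constant $L$, and a source condition holds with $\kappa=L\|\omega\|<1$. Then the hypothesis on the minimizers can be dropped if $c_1\ge 1+2\kappa$ or $c_1>(1-\kappa^2)^{-1/2}$.

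## 1 Introduction

Let $X,Y$ be real Hilbert spaces and $F:D\subset X\to Y$. We want to approximate a solution $x_*\in D$ of

$$F(x)=y \tag{1}$$

from data $y^\delta$ with

$$\|y^\delta-y\|\le\delta ,\qquad \delta>0 . \tag{2}$$

Write $r(x)=\|F(x)-y^\delta\|$ for the residual. Given a guess $\bar x\in D$ and $\alpha>0$, Tikhonov regularization uses a minimizer $x_\alpha^\delta$ of

$$J_\alpha(x)=r(x)^2+\alpha\|x-\bar x\|^2 . \tag{3}$$

Minimizers are always global minimizers over $D$, and they need not be unique. For a fixed $c_1>1$, Morozov's discrepancy principle asks for a parameter and a minimizer with

$$\delta\le r(x_\alpha^\delta)\le c_1\delta . \tag{4}$$

Theorem 2.6 of Ramlau's report [9] claims that (4) can be met whenever $F$ is strongly continuous and

$$r(\bar x)>c_1\delta . \tag{5}$$

**This statement is false, so it cannot be proved at its printed strength.** For $F(x)=x^4$ on $\mathbb R$, $\bar x=0$ and $y^\delta=1$, every minimizer has residual $1$ or at most $1/3$. Thus (4) fails for $\delta=2/5$ and $c_1=2$. Section 3.1 gives the calculation and locates the gap in [9]. The obstruction is a *jump*, by which we mean two minimizers $u,v$ of the same functional $J_\alpha$ with

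$$r(u)<\delta ,\qquad r(v)>c_1\delta . \tag{6}$$

That Tikhonov minimizers can miss residual levels in nonconvex problems is well known (compare [8, Example 2.4]), and the following existence results all have additional hypotheses. Scherzer [13] imposes a structural condition on $F'$. The journal version [10] of the report, as described in [4, Section 1.1], requires

$$c_1>1+\frac{L+2\|F'(x_*)\|}{L}\max\{4/Q^2,1\},$$

with constants $L,Q$ related to a source condition and to the solution. Anzengruber and Ramlau [2, Theorem 3.10] assume that there is no jump. Their theorem is the corrected form of the claim in [9], and it is the work closest to ours. Ding, Li, Han and Wang [4] exclude jumps by a tangential cone condition with constant $\gamma$, provided $c_1\ge3+2\gamma$. When minimizers are unique, Ricceri [12] attains prescribed levels in an abstract setting by a saddle point argument.

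The usual proof of the corrected theorem (see [2], and its adaptations in [1, Section 3] and [4, Section 3]) follows the minimizers as $\alpha$ varies. It establishes the monotonicity of their residuals, their behaviour for $\alpha\to0$ and $\alpha\to\infty$, and their convergence along convergent sequences of parameters. It then treats two cases at the supremum of a set of parameters.

Our aim is a proof that does not follow minimizers at all. We split $D$ at a residual level, and choose $\alpha$ so that $J_\alpha$ has the same infimum on both parts. The only tools are weak compactness and the standard fact that such infima are concave in $\alpha$ (see e.g. [7]).

Section 2 contains this proof. It also shows that the hypotheses which [9] uses for its convergence rate give existence once $c_1$ is above an explicit bound smaller than 3. Section 3 contains the counterexamples. No result of the cited papers is assumed in the proofs.

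## 2 Existence of the regularization parameter

### 2.1 Assumptions on the operator

Throughout this section $F$ is *weakly sequentially closed*: if $x_n\in D$, $x_n\rightharpoonup x$ and $F(x_n)\rightharpoonup z$, then $x\in D$ and $F(x)=z$. This includes the strongly continuous operators $F:X\to Y$ of [9], which map weakly convergent sequences to norm convergent ones.

Suppose that $(x_n)\subset D$ and $(r(x_n))$ are bounded. Along a subsequence, $x_n$ and $F(x_n)$ converge weakly, and the numbers $r(x_n)$ and $\|x_n-\bar x\|$ converge. Since norms are weakly lower semicontinuous, the weak limit $x$ of this subsequence satisfies

$$x\in D,\qquad r(x)\le\lim r(x_n),\qquad \|x-\bar x\|\le\lim\|x_n-\bar x\| . \tag{7}$$

### 2.2 The existence theorem

**Theorem 2.1** *Let $F$ be weakly sequentially closed and $\delta<\tau<r(\bar x)$. Then there are $\alpha>0$ and minimizers $u,v$ of $J_\alpha$, possibly equal, with $r(u)\le\tau\le r(v)$.*

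Proof:
The sets $D_-=\{x\in D: r(x)\le\tau\}$ and $D_+=\{x\in D:r(x)\ge\tau\}$ contain $x_*$ and $\bar x$, respectively. Put

$$m_\pm(\alpha)=\inf_{x\in D_\pm}J_\alpha(x) .$$

Both functions are finite infima of affine functions of $\alpha$. They are therefore concave, and hence continuous, on $(0,\infty)$. The distance $d$ from $\bar x$ to $D_-$ is positive, since otherwise (7) would give $r(\bar x)\le\tau$. Consequently

$$\begin{aligned}
m_-(\alpha)&\le\delta^2+\alpha\|x_*-\bar x\|^2<\tau^2\le m_+(\alpha) &&\text{for small }\alpha,\\
m_+(\alpha)&\le r(\bar x)^2<\alpha d^2\le m_-(\alpha) &&\text{for large }\alpha .
\end{aligned}$$

So $m_-(\alpha)=m_+(\alpha)$ for some $\alpha>0$. As $D=D_-\cup D_+$, the common value is $\inf_D J_\alpha$.

Each of $D_-$ and $D_+$ thus contains a sequence with $J_\alpha(x_n)\to\inf_DJ_\alpha$. Apply (7) to it. Neither inequality can be strict, for then $J_\alpha(x)<\inf_DJ_\alpha$. Hence $x$ is a minimizer and $r(x)=\lim r(x_n)$. The two sequences give $u$ and $v$.

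□

**Corollary 2.2** (corrected form of [9, Theorem 2.6]; cf. [2]) *Let $F$ be weakly sequentially closed, let $c_1>1$, and assume (5). If there is no jump (6), then some $\alpha>0$ and some minimizer of $J_\alpha$ satisfy (4).*

Proof:
Take $\tau=c_1\delta$ in Theorem 2.1. If neither $u$ nor $v$ satisfies (4), they form a jump.

□

This completes the proof of the corrected theorem. We add three remarks.

First, if every $J_\alpha$ has only one minimizer, then $u=v$, and every level $\tau\in(\delta,r(\bar x))$ is attained exactly.

Second, the proof of Theorem 2.1 does not depend on the special form of (3). It applies with $r^q$, $q>0$, in place of $r^2$. It also applies in reflexive Banach spaces to any nonnegative, coercive, weakly lower semicontinuous penalty that is finite at $x_*$ and vanishes exactly at $\bar x$.

Third, the absence of jumps is very nearly necessary. Let $x,x'$ minimize $J_\alpha,J_{\alpha'}$, where $\alpha<\alpha'$. Then

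$$(\alpha'-\alpha)\big(r(x)^2-r(x')^2\big)=\alpha'\big(J_\alpha(x)-J_\alpha(x')\big)+\alpha\big(J_{\alpha'}(x')-J_{\alpha'}(x)\big)\le0 , \tag{8}$$

so $r(x)\le r(x')$. A jump at $\alpha$ therefore rules out every other parameter. In that case (4) can hold only for a third minimizer of the same $J_\alpha$.

### 2.3 Existence and convergence rate under a source condition

We now use the assumptions of the rate result [9, Theorem 2.9].

**(S)** *$D$ is convex, and $F$ is Fréchet differentiable with $\|F'(x)-F'(z)\|\le L\|x-z\|$ on $D$, where $L>0$. Moreover, $x_*-\bar x=F'(x_*)^*\omega$ for some $\omega\in Y$ with $\kappa:=L\|\omega\|<1$.*

Integrating $F'$ along a segment gives

$$\|F(z)-F(x)-F'(x)(z-x)\|\le\tfrac L2\|z-x\|^2,\qquad x,z\in D . \tag{9}$$

We need two estimates. The first is related to the local convexity of $J_\alpha$ exploited in [11]. The second is the classical estimate of Engl, Kunisch and Neubauer [6].

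**Proposition 2.3** *Assume (S), and let $x$ minimize $J_\alpha$. Then*

$$J_\alpha(z)-J_\alpha(x)\ge\|F(z)-F(x)\|^2+\big(\alpha-Lr(x)\big)\|z-x\|^2\quad\text{for all } z\in D, \tag{10}$$

$$r(x)^2-\delta^2+\alpha(1-\kappa)\|x-x_*\|^2\le2\alpha\|\omega\|\big(r(x)+\delta\big) . \tag{11}$$

Proof:
Put $h=z-x$ and $E=F(z)-F(x)-F'(x)h$. Expanding the squares gives

$$J_\alpha(z)-J_\alpha(x)=J_\alpha'(x)h+\|F(z)-F(x)\|^2+\alpha\|h\|^2+2\langle F(x)-y^\delta,E\rangle .$$

Here $J_\alpha'(x)h\ge0$, because $x$ is a minimizer and $D$ is convex. So (9) yields (10).

The source condition, (9) and $\|F(x)-y\|\le r(x)+\delta$ give

$$\begin{aligned}
\|x-\bar x\|^2-\|x_*-\bar x\|^2&=\|x-x_*\|^2+2\langle\omega,F'(x_*)(x-x_*)\rangle\\
&\ge(1-\kappa)\|x-x_*\|^2-2\|\omega\|\big(r(x)+\delta\big).
\end{aligned}$$

Inserting this in $J_\alpha(x)\le J_\alpha(x_*)\le\delta^2+\alpha\|x_*-\bar x\|^2$ yields (11).

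□

**Theorem 2.4** *Let $F$ be weakly sequentially closed, let $c_1>1$, and assume (S) and (5). If $c_1\ge1+2\kappa$, then some $\alpha>0$ and some minimizer of $J_\alpha$ satisfy (4). For any $c_1>1$, every minimizer satisfying (4) obeys*

$$\|x_\alpha^\delta-x_*\|\le\left(\frac{2(1+c_1)\|\omega\|}{1-\kappa}\right)^{1/2}\sqrt\delta . \tag{12}$$

Proof:
Suppose that $u,v$ form a jump at $\alpha$. Then $J_\alpha(u)=J_\alpha(v)$ and $F(u)\ne F(v)$, so (10) with $x=u$, $z=v$ forces $\alpha<Lr(u)<L\delta$. Now take $x=v$ in (11), drop the term containing $\|v-x_*\|^2$, and divide by $r(v)+\delta$. We get

$$r(v)\le\delta+2\alpha\|\omega\|\le(1+2\kappa)\delta\le c_1\delta ,$$

contrary to (6). So Corollary 2.2 applies. The bound (12) follows by inserting (4) in (11).

□

For small $\kappa$ the restriction on $c_1$ can be weakened, and the residual can even be prescribed exactly. To see this we apply Theorem 2.1 with the residual unsquared. The convexity used below is a standard property of composite functions (cf. [5]). For linear operators, the relation between different powers of the residual is studied in [3].

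**Theorem 2.5** *Let $F$ be weakly sequentially closed, and assume (S) and (5). If $c_1>(1-\kappa^2)^{-1/2}$, then there is an $\alpha>0$ for which $J_\alpha$ has a unique minimizer and $r(x_\alpha^\delta)=c_1\delta$.*

Proof:
Put $\tau=c_1\delta$ and $\Psi_\beta(x)=r(x)+\beta\|x-\bar x\|^2$. By (7), $\Psi_{L/2}$ has a minimizer. We first show that each of its minimizers $z$ satisfies

$$r(z)\le\delta/\sqrt{1-\kappa^2}<\tau . \tag{13}$$

We may assume $r(z)>0$. Put $e=(F(z)-y^\delta)/r(z)$, $w=e+L\omega$ and $h=x_*-z$. The derivative of $\Psi_{L/2}$ at $z$ in the direction $h$ is nonnegative, and $z-\bar x=F'(x_*)^*\omega-h$. Thus

$$0\le\langle e,F'(z)h\rangle+\langle L\omega,F'(x_*)h\rangle-L\|h\|^2 .$$

By (9), both $F'(z)h$ and $F'(x_*)h$ lie within $\frac L2\|h\|^2$ of $y-F(z)$. Since $\|e\|+\|L\omega\|<2$, it follows that

$$0\le\langle w,y-F(z)\rangle\le\delta\|w\|-r(z)\langle w,e\rangle .$$

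From $\|e\|=1$ and $\|w-e\|=\kappa$ we get $w\neq0$ and

$$2\langle w,e\rangle=\|w\|^2+1-\kappa^2\ge2\|w\|\sqrt{1-\kappa^2}.$$

This proves (13).

Theorem 2.1, with $r$ in place of $r^2$, gives $\beta>0$ and minimizers $u,v$ of $\Psi_\beta$ with $r(u)\le\tau\le r(v)$. The calculation (8) also holds with $r$ in place of $r^2$. Together with (13), it shows that $\beta>L/2$.

For $p\in Y$ with $\|p\|\le1$, the function $\langle p,F(x)-y^\delta\rangle+\frac L2\|x-\bar x\|^2$ has a monotone gradient on $D$, so it is convex. Its supremum over these $p$ is $\Psi_{L/2}$. Hence $\Psi_\beta$ is strictly convex, $u=v$ is its only minimizer, and $r(u)=\tau$. The identity

$$J_{2\tau\beta}(x)=\big(r(x)-\tau\big)^2+2\tau\Psi_\beta(x)-\tau^2$$

now shows that $u$ is the unique minimizer of $J_{2\tau\beta}$.

□

## 3 Examples

The operators below are continuous on closed subsets of $\mathbb R$ or $\mathbb R^2$. They are therefore strongly continuous and weakly sequentially closed.

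### 3.1 Failure for every $c_1$

Let $X=Y=D=\mathbb R$, $F(x)=x^n$ with an integer $n\ge3$, $\bar x=0$ and $y^\delta=1$. Let $x\ne0$ minimize

$$J_\alpha(x)=(1-x^n)^2+\alpha x^2 ,$$

and put $\rho=1-x^n$. The equation $J_\alpha'(x)=0$ gives $\alpha x^2=n\rho(1-\rho)$, so $0<\rho<1$. Then $J_\alpha(x)\le J_\alpha(0)$ reads $n\rho(1-\rho)\le1-\rho^2$, that is, $n\rho\le1+\rho$. Hence every minimizer, for every $\alpha>0$, satisfies

$$x=0\ \text{ and }\ r(x)=1,\qquad\text{or}\qquad r(x)\le\frac1{n-1} . \tag{14}$$

Given $c_1>1$, choose $n>c_1+1$, then $\delta$ with $1/(n-1)<\delta<1/c_1$, and $y=1-\delta$. Equation (1) is solvable, and (2) and (5) hold. By (14), no minimizer satisfies (4). This disproves [9, Theorem 2.6].

The gap in [9] is the following. Proposition 2.5 there shows that, as $\alpha_k\to\bar\alpha$, a subsequence of minimizers converges weakly to *some* minimizer of $J_{\bar\alpha}$. Formula (25) there treats this limit as the particular minimizer whose residual is below $\delta$. At a jump these are different points.

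### 3.2 Failure for all small noise levels

Restricting to small $\delta$ does not repair the statement. Let $F(x)=\sqrt{\max\{1-x^4,0\}}$ on $\mathbb R$, and let $\bar x=0$, $y^\delta=y=0$. In the variable $t=x^2$,

$$J_\alpha=\max\{1-t^2,0\}+\alpha t .$$

This function is strictly concave on $[0,1]$ and strictly increasing on $[1,\infty)$. Every minimizer thus has $t=0$ or $t=1$, and residual $1$ or $0$. So (5) holds and (4) fails for every $c_1>1$ and every $0<\delta<1/c_1$.

### 3.3 Failure under the source condition for $c_1$ close to 1

Let $0<\kappa<1$ and $a=\kappa/6$. Take $X=Y=\mathbb R^2$, $D=\mathbb R\times[0,1]$ and

$$F(s,t)=(s,t^3),\qquad \bar x=0,\qquad x_*=y=\omega=(a,0),\qquad y^\delta=(a,1),\qquad\delta=1 .$$

Then (S) holds with $L=6$, and $r(\bar x)^2=1+a^2$. The functional separates:

$$J_\alpha(s,t)=\big[(a-s)^2+\alpha s^2\big]+\big[(1-t^3)^2+\alpha t^2\big] .$$

At a minimizer, $a-s=a\alpha/(1+\alpha)$. The second bracket is the functional of Section 3.1 with $n=3$, whose minimizers over $\mathbb R$ all lie in $[0,1)$.

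If $t\ne0$, then (14) gives $r^2\le a^2+1/4<1$. If $t=0$, comparison with $t=1$ gives $\alpha\ge1$, so $r^2\ge1+a^2/4$. Hence (5) holds and (4) fails whenever

$$1<c_1<\sqrt{1+\kappa^2/144} .$$

Some lower bound on $c_1$ is therefore needed in Theorems 2.4 and 2.5.

### 3.4 Conclusions

Strong continuity and (5) do not guarantee a parameter with (4). For weakly sequentially closed operators, (5) and the absence of jumps do, and this follows from the crossing of two concave functions. The error bound of [9, Theorem 2.9] remains valid whenever the parameter exists.

Under (S) and (5), the choice $c_1=3$ always works for these operators. For given $\kappa\in(0,1)$, the threshold for $c_1$ above which existence is guaranteed lies between $\sqrt{1+\kappa^2/144}$ and $\min\{1+2\kappa,(1-\kappa^2)^{-1/2}\}$. Its distance from 1 is thus of order $\kappa^2$ as $\kappa\to0$. We have not determined its exact value.
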